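\documentclass[reqno,a4paper,11pt]{amsart}
\usepackage{amsmath,amssymb}
\usepackage[margin=2.54cm]{geometry}
\usepackage[shortlabels]{enumitem}
\usepackage[colorlinks=true]{hyperref}
\allowdisplaybreaks

\newtheorem{theo}{Theorem}[section]
\newtheorem{prop}[theo]{Proposition}
\newtheorem{coro}[theo]{Corollary}
\theoremstyle{definition}
\newtheorem{defi}[theo]{Definition}
\newtheorem{assum}[theo]{Assumption}
\newtheorem{rema}[theo]{Remark}
\numberwithin{equation}{section}

\newcommand{\bR}{\mathbb R}
\newcommand{\bE}{\mathbb E}
\newcommand{\bP}{\mathbb P}
\newcommand{\bT}{\mathbb T}
\newcommand{\bfh}{\mathbf h}
\newcommand{\cA}{\mathcal A}
\newcommand{\cF}{\mathcal F}
\newcommand{\cG}{\mathcal G}
\newcommand{\cL}{\mathcal L}
\newcommand{\cR}{\mathcal R}
\newcommand{\sP}{\mathsf P}
\newcommand{\tran}{\mathsf T}
\newcommand{\od}{\mathrm d}
\newcommand{\im}{\mathrm i}
\newcommand{\re}{\operatorname{Re}}
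\newcommand{\step}[1]{\smallskip\noindent\textbf{\textit{#1}}}

\begin{document}

\title{On the relaxed controls realized by the grid-sampling SDE}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
The grid-sampling SDE of Bender and Thuan freezes a random seed between grid points, but keeps feeding the current state into the policy. We ask which dynamics arise on fine grids when the policy ranges over all executions of one relaxed control. For uniformly elliptic diffusions, the exploratory dynamics is the only limit if and only if the diffusion matrix is not randomized. If the diffusion matrices of the actions are collinear, we determine all limiting diffusion matrices. In dimension one, they fill the interval between the harmonic and the arithmetic mean of the squared volatility. For two actions, in any dimension, we find the exact range of factors by which an execution can distort the odds of the actions. We also show that entropy-regularized optimal values need not converge to the exploratory value.

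\bigskip
\noindent\textbf{Keywords.} Compensated compactness; Exploration; Homogenization; Reinforcement learning; Relaxed controls.
\end{abstract}

\maketitle

\section{Introduction}

In the approach of Wang, Zariphopoulou and Zhou \cite{WZZ20} to reinforcement learning in continuous time, the actor is described by a relaxed control $\pi$, which assigns an action distribution $\pi_{t,x}$ to each time and state. Building on \cite{STZ24}, Bender and Thuan \cite{BT24a,BT24b} model its execution by the \emph{grid-sampling SDE}. One picks a policy $\bfh$ such that $\bfh(t,x,\xi)$ has law $\pi_{t,x}$ for a uniform seed $\xi$. The action at time $t$ is $\bfh(t,X_t,\xi^\Pi_t)$, where the seed is redrawn only at the points of a grid $\Pi$. The generator of the associated limit SDE depends on $\bfh$ only through $\pi$, see \cite[Theorem 4.2]{BT24b}. Between grid points, however, the state becomes correlated with the seed, so the action need not have conditional law $\pi_{t,X_t}$. For one fixed continuous policy, this effect vanishes with the mesh-size. But a learner chooses the policy after the grid has been fixed, and its entropy bonus is computed from $\pi$ alone. This leads to the question of this note: \emph{which relaxed controls can actually be played, on arbitrarily fine grids, by policies that all execute the same $\pi$?}

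To our knowledge, this question has not been studied. The closest work is by Jia, Ouyang and Zhang \cite{JOZ25}, who hold the \emph{action} constant between grid points. The law of the state then does not depend on the execution, and they prove weak convergence of order one for smooth data. Kotlov \cite{Ko26} characterizes the joint limit dynamics of fixed finite families of open-loop executions. Holding the \emph{seed} constant, as in \cite{BT24b}, is also the mechanism of the state-dependent exploration method of \cite{RKS21}.

In Section \ref{sec:setting}, we introduce the setting, which is that of uniformly elliptic diffusions without jumps. In Section \ref{sec:rotation}, we show that a state-dependent rotation of the seed distorts the action distribution by an amount that does not depend on the grid. In Section \ref{sec:uniform}, we prove that convergence is uniform over all executions exactly when $\pi$ does not randomize the diffusion matrix. The worst-case bias is then of order $|\Pi|^{1/2}$. Section \ref{sec:range} contains the main result, Theorem \ref{thm:range}, which gives the exact range of the limiting diffusion matrices when those of the actions are collinear. This covers all one-dimensional models, and all models with two actions or with a controlled noise level in any dimension. For example, a policy that tosses a fair coin between the volatilities $1$ and $3$ at every $(t,x)$ can, in the limit, use volatility $3$ for any fraction of time in $[\frac1{10},\frac12]$, and for no other.

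The methods come from homogenization. Layered media and their harmonic means are classical, see \cite{BLP78}. The idea of matching them with bounds from compensated compactness is due to Murat and Tartar \cite{Mu78,Ta79,Ta85} and to Lurie and Cherkaev \cite{LC84}, whose bounds concern elliptic equations in divergence form. Our equation is parabolic and in non-divergence form, its coefficients are resampled at the grid points, and the volume fractions are prescribed only on average over the seed. The inequality needed in this situation is proved in Appendix \ref{app}.

We write $\mu(g)=\int g\,\od\mu$, $\bT=\bR/\mathbb Z$, and $\|\cdot\|_{\mathrm F}$ for the Frobenius norm. The letter $C$ denotes constants that may change from line to line.

\section{The grid-sampling SDE and its limit points}\label{sec:setting}

Fix $T>0$, $x_0\in\bR^m$ and a compact action set $Y\subset\bR$, which may be finite. A \emph{relaxed control} is a Borel map $(t,x)\mapsto q_{t,x}$ from $[0,T]\times\bR^m$ to the probability measures on $Y$. The following assumption is in force throughout.

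\begin{assum}\label{ass:basic}
The coefficients $b\colon[0,T]\times\bR^m\times Y\to\bR^m$ and $a\colon[0,T]\times\bR^m\times Y\to\bR^{m\times p}$ are bounded and continuous, and $A:=aa^\tran\ge\lambda I$ for some $\lambda>0$. The given relaxed control $\pi$ is weakly continuous in $(t,x)$.
\end{assum}

For a function $f(t,x,y)$, we abbreviate $q_{t,x}(f(t,x,\cdot))$ by $q_{t,x}(f)$, or by $q(f)$. We also set
\[
\cL^y\varphi:=b(t,x,y)\cdot\nabla\varphi+\tfrac12\operatorname{trace}[A(t,x,y)\nabla^2\varphi].
\]
An \emph{execution} of $\pi$ is a Borel map $\bfh\colon[0,T]\times\bR^m\times[0,1]\to Y$ such that $\bfh(t,x,\cdot)$ has law $\pi_{t,x}$ under the Lebesgue measure, for every $(t,x)$. Given a partition $\Pi=\{0=t_0<\dots<t_N=T\}$ with mesh-size $|\Pi|$, the grid-sampling SDE reads
\begin{equation}\label{eq:grid}
\od X_t=b(t,X_t,\alpha_t)\od t+a(t,X_t,\alpha_t)\od B_t,\qquad \alpha_t=\bfh(t,X_t,\xi^\Pi_t),\qquad X_0=x_0,
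\end{equation}
where $\xi^\Pi_t=\xi_i$ for $t\in(t_{i-1},t_i]$.

\begin{defi}
A \emph{solution} consists of a filtration $(\cF_t)$, an $(\cF_t)$-Brownian motion $B$, a continuous adapted process $X$, and uniform random variables $\xi_1,\dots,\xi_N$ on $[0,1]$ such that \eqref{eq:grid} holds and each $\xi_i$ is $\cF_{t_{i-1}}$-measurable and independent of
\[
\cG_{i-1}:=\sigma(X_t,\ t\le t_{i-1};\ \xi_1,\dots,\xi_{i-1}).
\]
\end{defi}

The strong solutions of \cite[Theorem 3.2]{BT24b} are of this form. To handle Borel policies, we use Krylov's estimate \cite[Theorem 2.3.4]{Kr80}: an It\^o process whose drift and diffusion matrix obey the bounds of Assumption \ref{ass:basic} satisfies
\begin{equation}\label{eq:krylov}
\bE\int_0^T|f(t,X_t)|\od t\le C\|f\|_{L^{m+1}}.
\end{equation}
Applied conditionally on each grid interval, it also bounds the expected integral of $|f(t,X_t,\xi^\Pi_t)|$, with the norm taken in $(t,x,u)$ and a constant depending on $\Pi$. These bounds pass to weak limits. Approximation by continuous functions then gives the usual stability property: if such processes $X^k$ converge in law to $X$, and $f_k\to f$ boundedly and almost everywhere, then
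\begin{equation}\label{eq:stability}
\Big(X^k,\int_0^\cdot f_k(t,X^k_t)\od t\Big)\longrightarrow\Big(X,\int_0^\cdot f(t,X_t)\od t\Big)\quad\text{in law}.
\end{equation}
The same holds with the seeds of a fixed grid as additional arguments. In particular, \eqref{eq:grid} has a solution for every execution. As in \cite[Theorem 2.6.1]{Kr80}, one mollifies $b(t,x,\bfh(t,x,u))$ and $A(t,x,\bfh(t,x,u))$ in $x$ and passes to the limit in the martingale problem.

We record the actions in the random measure $\Gamma(\od t,\od y):=\delta_{\alpha_t}(\od y)\od t$. It lies in the weakly compact set of measures on $[0,T]\times Y$ with first marginal $\od t$. Let $\cR(\Pi)$ be the set of laws of $(X,\Gamma)$, taken over all executions of $\pi$ and all solutions. The union of these sets is tight, because $a$ and $b$ are bounded. Under any law in its closure, $X_0=x_0$ and
\begin{equation}\label{eq:mp}
\varphi(X_t)-\int_{[0,t]\times Y}\cL^y\varphi(r,X_r)\,\Gamma(\od r,\od y),\qquad \varphi\in C^2_c(\bR^m),
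\end{equation}
is a martingale for the filtration generated by $(X,\Gamma)$, since \eqref{eq:mp} is a bounded continuous function of $(X,\Gamma)$.

\begin{defi}
A \emph{limit point} is a weak limit of laws $\sP_n\in\cR(\Pi_n)$ with $|\Pi_n|\to0$. A law \emph{realizes} the relaxed control $q$ if $X_0=x_0$, the processes \eqref{eq:mp} are martingales, and $\Gamma(\od t,\od y)=q_{t,X_t}(\od y)\od t$ almost surely.
\end{defi}

Under a law that realizes $q$, the state solves the martingale problem with drift $q(b)$ and diffusion matrix $q(A)$. This is the martingale problem of the exploratory SDE for $q$, and also of the grid-sampling limit SDE for any execution of $q$. If $q$ is continuous, it is well posed by \cite[Theorem 7.2.1]{SV79}. In that case exactly one law realizes $q$, and we denote it by $\sP^q$.

\section{Rotations of the seed}\label{sec:rotation}

Let $H(t,x,v):=\min\{y\in Y:\pi_{t,x}((-\infty,y])\ge v\}$ be the quantile function of $\pi_{t,x}$, and let $\tau(v):=2\operatorname{dist}(v,\mathbb Z)$. The map $\tau$ sends the uniform law on $\bT$ to the uniform law on $[0,1]$. Hence, for every Borel function $\ell$,
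\begin{equation}\label{eq:rot}
\bfh_\ell(t,x,u):=H\big(t,x,\tau(u+\ell(t,x))\big)
\end{equation}
is an execution of $\pi$. We only use $\ell\in C^\infty_c([0,T]\times\bR^m)$. If $a,b$ are Lipschitz in $(x,y)$ and $H$ is Lipschitz in $(x,v)$, uniformly in $t$, then these policies satisfy \cite[Assumption 3.1]{BT24b}, and the solutions are the unique strong ones.

Let $S$ be the union of the unit sphere of $\bR^m$ and the point $0$. Put $w_e:=e^\tran Ae$ for $|e|=1$ and $w_0:=1$, and define
\[
\pi^e_{t,x}(\od y):=\frac{w_e(t,x,y)^{-1}\,\pi_{t,x}(\od y)}{\pi_{t,x}(w_e^{-1})},\qquad e\in S.
\]
These measures depend continuously on $(t,x,e)$, and $\pi^0=\pi$. If the seed rotates rapidly in the direction $e$, the state lingers where it diffuses slowly in this direction. The next theorem shows that this turns $\pi$ into $\pi^e$.

\begin{theo}\label{thm:rotation}
Let $\nu$ be a Borel probability kernel from $[0,T]\times\bR^m$ to $S$, and let $q_{t,x}:=\int_S\pi^e_{t,x}\,\nu_{t,x}(\od e)$. Let $(\Pi_n)$ be any sequence of partitions, possibly constant. Then there are $\ell_n\in C_c^\infty([0,T]\times\bR^m)$ and solutions of \eqref{eq:grid} for $(\Pi_n,\bfh_{\ell_n})$ whose laws converge to a law that realizes $q$.
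\end{theo}

\begin{proof}
\step{Construction for finitely many directions.} Suppose first that $\nu=\sum_{j=1}^Jc_j(t,x)\delta_{e_j}$ with continuous weights $c_j$. Let $I_j(t,x)\subset\bT$ be the open arc from $c_1+\dots+c_{j-1}$ to $c_1+\dots+c_j$. The sets $O_j:=\{(t,x,\vartheta):\vartheta\in I_j(t,x)\}$ are disjoint and relatively open in $[0,T]\times\bR^m\times\bT$. Choose $\chi^n_j\in C_c^\infty(O_j)$ which equal $1$ on any given compact subset of $O_j$ for large $n$.

Put $l_j(t,x):=e_j\cdot x$ if $|e_j|=1$, and $l_j(t,x):=t$ if $e_j=0$. With $N_n$ the number of intervals of $\Pi_n$ and $\delta_n:=1/(n^2N_n)$, define
\[
\ell_n(t,x):=\delta_n^{-1}\sum_{j=1}^J\chi^n_j(t,x,nt)\,l_j(t,x).
\]
Take any corresponding solutions, and set $V^{n,j}_t:=\xi^{\Pi_n}_t+l_j(t,X^n_t)/\delta_n\in\bT$. Then
\begin{equation}\label{eq:graph}
\alpha^n_t=H\big(t,X^n_t,\tau(V^{n,j}_t)\big)\quad\text{whenever }\chi^n_j(t,X^n_t,nt)=1.
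\end{equation}
We claim that, for $\psi\in C^\infty([0,T]\times\bT)$ and $g\in C(\bT)$ with mean zero,
\begin{equation}\label{eq:equi}
\int_0^T\psi(t,nt)\,g(V^{n,j}_t)\,w_{e_j}(t,X^n_t,\alpha^n_t)\od t\longrightarrow0\quad\text{in }L^2.
\end{equation}
If $|e_j|=1$, choose $G\in C^2(\bT)$ with $G''=2g$, and apply It\^o's formula to $\delta_n^2\psi(t,nt)G(V^{n,j}_t)$ on each grid interval. The second-order terms add up to the integral in \eqref{eq:equi}. The boundary terms, the time derivative and the integral against $\od X^n$ are of order $\delta_n^2N_n$, $\delta_n^2n$ and $\delta_n$ in $L^2$, respectively. If $e_j=0$, choose $G\in C^1(\bT)$ with $G'=g$ and differentiate $\delta_n\psi(t,nt)G(V^{n,j}_t)$. This bounds the integral by $C\delta_n(N_n+n)$. In both cases \eqref{eq:equi} follows.

\step{Identification of the limit.} Let $\Lambda^n$ be the image of $\od t$ under $t\mapsto(t,nt,V^n_t,\alpha^n_t)$. It is a measure on $[0,T]\times\bT\times\bT^J\times Y$, whose points we write as $(t,\vartheta,v,y)$. By tightness and Skorokhod's representation, every subsequence has a further subsequence along which $(X^n,\Lambda^n)\to(X,\Lambda)$ almost surely. The $(t,\vartheta)$-marginal of $\Lambda$ is the Lebesgue measure. We apply \eqref{eq:equi} to countable dense families of $\psi$ and $g$. It shows that, almost surely, $v_j$ is uniform and independent of $(t,\vartheta)$ under the equivalent measure $\Lambda_j:=w_{e_j}(t,X_t,y)\Lambda$.

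Fix such an outcome. Since $H(t,X_t,\cdot)$ is monotone, $\tau(v_j)$ is a continuity point of this function in $(0,1)$ for $\Lambda$-almost every $(t,\vartheta,v,y)$. Consider a point with this property which lies in the support of $\Lambda$ and has $\vartheta\in I_j(t,X_t)$. Each of its neighborhoods has positive $\Lambda^n$-mass for large $n$, so it is a limit of points satisfying the identity in \eqref{eq:graph}. Quantile functions of weakly convergent laws converge at continuity points of the limit, also along convergent arguments. Therefore $y=H(t,X_t,\tau(v_j))$.

Thus, for almost every $(t,\vartheta)$ with $\vartheta\in I_j(t,X_t)$, the conditional law of $y$ is $\pi_{t,X_t}$ under $\Lambda_j$, and hence $\pi^{e_j}_{t,X_t}$ under $\Lambda$. Integrating over $\vartheta$, we see that the $(t,y)$-marginal of $\Lambda$ is $q_{t,X_t}(\od y)\od t$. As $q$ is continuous, the whole sequence of laws of $(X^n,\Gamma^n)$ converges to $\sP^q$.

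\step{General kernels.} Push $\nu$ forward to a finite $1/k$-net of $S$ and mollify the weights at a sufficiently small scale. This gives controls $q^k$ of the type just treated, with $q^k_{t,x}\to q_{t,x}$ for almost every $(t,x)$. A subsequence of $(\sP^{q^k})$ converges, and its limit realizes $q$ by \eqref{eq:stability}. Each $\sP^{q^k}$ is a limit along the full sequence $(\Pi_n)$, so it suffices to let $k$ increase slowly with $n$.
\end{proof}

\section{Uniform convergence over all executions}\label{sec:uniform}

By tightness, convergence to $\sP^\pi$ is uniform over all executions if and only if $\pi$ has no limit point other than $\sP^\pi$.

\begin{theo}\label{thm:uniform}
The following statements are equivalent:
\begin{enumerate}[\rm(i)]
\item $\sP^\pi$ is the only limit point.
\item Under every limit point, $X$ has the same law as under $\sP^\pi$.
\item For every $(t,x)$, the matrix $A(t,x,\cdot)$ is $\pi_{t,x}$-almost surely constant.
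\end{enumerate}
In this case there is a constant $C$, depending only on $\|b\|_\infty$, $\lambda$ and $T$, such that
\begin{equation}\label{eq:rate}
\Big|\bE\int_0^T\big[f(t,X_t,\alpha_t)-\pi_{t,X_t}(f)\big]\od t\Big|\le C\|f\|_\infty|\Pi|^{1/2}
\end{equation}
for all partitions, all executions and all bounded Borel functions $f$. The exponent $1/2$ cannot be improved in general.
\end{theo}

\begin{proof}
Clearly, (i) implies (ii).

\step{Necessity of (iii).} If (iii) fails at some point, then by polarization some $w_e$ with $|e|=1$ is not $\pi$-almost surely constant there. Jensen's inequality gives
\[
\pi^e(w_e)=1/\pi(w_e^{-1})\le\pi(w_e)
\]
everywhere. The inequality is strict at that point, and hence on a nonempty open set. By Theorem \ref{thm:rotation}, $\sP^{\pi^e}$ is a limit point. If (ii) held, the quadratic variation of $e\cdot X$ would almost surely equal both $\int\pi^e_{t,X_t}(w_e)\od t$ and $\int\pi_{t,X_t}(w_e)\od t$. This is impossible, because $X_t$ has full support for $t>0$ by the support theorem \cite[Theorem I.8.5]{Ba98}.

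\step{Sufficiency of (iii).} Under (iii), we have $A(t,x,\bfh(t,x,u))=\pi_{t,x}(A)$ for almost every $(t,x,u)$. Krylov's estimate then yields $A(t,X_t,\alpha_t)=\pi_{t,X_t}(A)$ for almost every $t$, almost surely. Fix $i$, put $\theta_t:=(a^\tran A^{-1}b)(t,X_t,\alpha_t)$, and let $\bP'$ have the density
\[
D:=\exp\Big(-\int_{t_{i-1}}^{t_i}\theta_t\cdot\od B_t-\frac12\int_{t_{i-1}}^{t_i}|\theta_t|^2\od t\Big).
\]
Then $\bP'=\bP$ on $\cF_{t_{i-1}}$, and $\bE|D-1|^2\le\exp(\|b\|_\infty^2|\Pi|/\lambda)-1\le C|\Pi|$. Under $\bP'$, the process $X$ solves on $[t_{i-1},t_i]$ the well-posed martingale problem with drift $0$ and diffusion matrix $\pi(A)$. So its conditional law given $\cG_{i-1}$ and $\xi_i$ depends only on $X_{t_{i-1}}$. Consequently, for $t\in(t_{i-1},t_i]$, the seed $\xi_i$ is uniform and independent of $\cG_{i-1}\vee\sigma(X_t)$ under $\bP'$.

Let $F_t$ be the integrand in \eqref{eq:rate}. For bounded $\cG_{i-1}$-measurable $Z$, we obtain $\bE[DZF_t]=0$, and thus
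\[
|\bE[ZF_t]|\le C\|Z\|_\infty\|f\|_\infty|\Pi|^{1/2}.
\]
The choice $Z=1$ gives \eqref{eq:rate}. The choice $Z=F_r$ with $r\le t-|\Pi|$ gives $\bE|\int_0^TF_t\,\od t|^2\le C\|f\|_\infty^2|\Pi|^{1/2}$. Taking continuous $f$, we conclude that every limit point realizes $\pi$, which is (i).

\step{Optimality of the exponent.} We use a travelling wave, as in the stochastic Stokes drift of \cite{JL98}. Let $m=p=1$, $Y=[-1,1]$, $a=1$ and $b=y$. Take a uniform grid and put $k:=|\Pi|^{-1/2}$. We rescale the seed to a uniformly distributed angle and set $\bfh(t,x,u):=\cos(u+kx-k^2t)$. For every $k$, this executes the same centered law. On a grid interval, let $\Phi_t:=\xi_i+kX_t-k^2t$ and $m_j(t):=\bE\exp(\im j\Phi_t)$ for $j=1,2$. Then $m_j(t_{i-1})=0$ and
\[
m_j'=-\big(\tfrac{j^2}2+\im j\big)k^2m_j+\im jk\,\bE[\exp(\im j\Phi)\cos\Phi].
\]
Hence $|m_2|\le2/k$. Since $\bE[\exp(\im\Phi)\cos\Phi]=(1+m_2)/2$, we get for $v\in(0,1]$
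\[
\bE\,\alpha_{t_{i-1}+v/k^2}=\re m_1(t_{i-1}+v/k^2)=\frac1{2k}\int_0^v\exp(-r/2)\sin r\,\od r+O(k^{-2}).
\]
For $f=y$, the left-hand side of \eqref{eq:rate} is therefore $cT|\Pi|^{1/2}+O(|\Pi|)$ with $c>0$.
\end{proof}

\section{The range of the limit dynamics}\label{sec:range}

A general execution may oscillate on many scales in time and space, and these scales may interact with the grid. We now show that, under the next assumption, it cannot produce any diffusion matrix beyond those of Theorem \ref{thm:rotation}.

\begin{assum}\label{ass:line}
For every $(t,x)$, the matrices $A(t,x,y)$, $y\in Y$, lie on a straight line, which may depend on $(t,x)$.
\end{assum}

No condition is added on the drift. Under Assumption \ref{ass:line}, the set
\[
\cA(t,x):=\operatorname{conv}\{\pi^e_{t,x}(A):e\in S\}
\]
is a compact segment. We call a continuous function $s\colon Y\to(0,1)$ a \emph{coordinate} at $(t,x)$ if there are symmetric positive semidefinite matrices $E_0,E_1$ with
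\begin{equation}\label{eq:coord}
A(t,x,y)=(1-s(y))E_0+s(y)E_1,\qquad y\in Y.
\end{equation}
Coordinates exist at every point. If $A(t,x,\cdot)$ is constant, take $s=1/2$. Otherwise, prolong slightly the segment spanned by the positive definite matrices $A(t,x,y)$.

\begin{theo}\label{thm:range}
Suppose that Assumption \ref{ass:line} holds.
\begin{enumerate}[\rm(a)]
\item Every limit point realizes a relaxed control $q$ such that, for all $(t,x)$,
\[
q_{t,x}\ll\pi_{t,x}\qquad\text{and}\qquad q_{t,x}(A)\in\cA(t,x).
\]
Moreover, $q_{t,x}=\pi_{t,x}$ wherever $A(t,x,\cdot)$ is constant.
\item Conversely, let $\bar A$ be a Borel function with $\bar A(t,x)\in\cA(t,x)$ for all $(t,x)$, and let $(\Pi_n)$ be any sequence of partitions. Then there are laws $\sP_n\in\cR(\Pi_n)$, generated by policies of the form \eqref{eq:rot}, whose limit realizes a relaxed control $q$ with $q(A)=\bar A$ and $q_{t,x}\in\operatorname{conv}\{\pi^e_{t,x}:e\in S\}$.
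\end{enumerate}
\end{theo}

\begin{proof}
For (a), fix a limit point. We apply Proposition \ref{prop:cc} and use its notation. In particular, $\rho$ is the occupation density of $X$. Write $Q^1_{t,x}=\rho(t,x)q_{t,x}$ with a relaxed control $q$.

\step{The limit is in feedback form.} Let $t_*$ and $Z$ be as in Proposition \ref{prop:cc}. At almost every point with $t>t_*$, inequality \eqref{eq:cc} holds for $Q^{Z-c}=Q^Z-cQ^1$ and all rational $c$, and thus for all real $c$. If $\rho>0$ at this point, choose $c=Q^Z(1)/\rho$. Then $Q^{Z-c}(s)+Q^{Z-c}(1-s)=0$, so the right-hand side of \eqref{eq:cc} is nonpositive. This forces $Q^{Z-c}=0$, that is,
\[
Q^Z=Q^Z(1)\,q.
\]
Where $\rho=0$, both sides vanish. For $g\in C(Y)$, consider
\[
M_t:=\int_{[0,t]\times Y}g\,\od\Gamma-\int_0^tq_{r,X_r}(g)\od r.
\]
For $t>t_*$, we have
\[
\bE[Z(M_t-M_{t_*})]=\int_{t_*}^t\int_{\bR^m}\big[Q^Z(g)-Q^Z(1)q(g)\big]\od x\,\od r=0.
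\]
As $t_*$ and $Z$ are arbitrary, $M$ is a martingale. It has Lipschitz paths, so it vanishes. Hence the limit point realizes $q$.

\step{The bounds.} The process $X$ spends no time in $\{\rho=0\}$ or in a given Lebesgue null set. We may therefore put $q=\pi$ on $\{\rho=0\}$ and on a Borel null set outside which \eqref{eq:cc} holds for $Z=1$. At every other point,
\begin{equation}\label{eq:qineq}
q(g)^2\le\pi\Big(\frac{g^2}{s(1-s)}\Big)\,q(s)\,q(1-s)
\end{equation}
for all coordinates $s$ and all $g\in C(Y)$. Thus $g\mapsto q(g)$ is continuous in $L^2(\pi)$, which gives $q\ll\pi$. If $A$ is constant in $y$, then $s=1/2$ yields $q(g)^2\le\pi(g^2)$. Replacing $g$ by $1+cg$ and letting $c\to0$ from both sides, we find $q=\pi$.

Otherwise, write $A(y)=A_*+\theta(y)D$ with $D\ne0$ and $\theta\in C(Y)$. The closed interval $K:=\{\vartheta\in\bR:A_*+\vartheta D\ge0\}$ contains $\theta(Y)$ in its interior. Take $\vartheta_0,\vartheta_1\in K$ with $\vartheta_0<\min\theta$ and $\vartheta_1>\max\theta$. Then $s=(\theta-\vartheta_0)/(\vartheta_1-\vartheta_0)$ is a coordinate. With $g=1-s$, inequality \eqref{eq:qineq} becomes $q(1-s)/q(s)\le\pi((1-s)/s)$, and adding $1$ gives $1/q(s)\le\pi(1/s)$. The choice $g=s$ gives the same inequality with $1-s$ in place of $s$. Together they say that
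\[
\bar\theta(\vartheta_0)\le q(\theta)\le\bar\theta(\vartheta_1),\qquad\text{where}\quad\bar\theta(\vartheta):=\frac{\pi(\theta\,|\theta-\vartheta|^{-1})}{\pi(|\theta-\vartheta|^{-1})}.
\]
Now let $\vartheta_0$ and $\vartheta_1$ tend to the endpoints of $K$. At a finite endpoint $\vartheta$, the matrix $A_*+\vartheta D$ has a unit vector $e$ in its kernel. Then $w_e=(\theta-\vartheta)e^\tran De$, so that $\bar\theta(\vartheta)=\pi^e(\theta)$. At an infinite endpoint, $\bar\theta$ tends to $\pi^0(\theta)$. Hence $q(\theta)$ lies between two of the numbers $\pi^e(\theta)$, and $q(A)\in\cA(t,x)$.

\step{The converse.} Each point of $\cA(t,x)$ has the form $c\pi^e_{t,x}(A)+(1-c)\pi^{e'}_{t,x}(A)$ with $(c,e,e')\in[0,1]\times S^2$. The set of $(t,x,c,e,e')$ for which this expression equals $\bar A(t,x)$ is Borel and has nonempty compact sections. By \cite[Theorem 18.18]{Ke95}, it admits a Borel selection. Theorem \ref{thm:rotation} with $\nu=c\delta_e+(1-c)\delta_{e'}$ proves (b).
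\end{proof}

\begin{coro}\label{cor}
\begin{enumerate}[\rm(a)]
\item Suppose that $A(t,x,y)=\theta(t,x,y)A_0(t,x)$ with a scalar $\theta>0$, as is always the case for $m=1$. Then the diffusion matrices of the limit points are exactly the Borel functions $c(t,x)A_0(t,x)$ with
\[
\Big(\int_Y\frac{\pi_{t,x}(\od y)}{\theta(t,x,y)}\Big)^{-1}\le c(t,x)\le\int_Y\theta(t,x,y)\,\pi_{t,x}(\od y).
\]
\item Suppose that $Y=\{y_0,y_1\}$. Then every limit point realizes a relaxed control of the form
\[
q(\{y_1\})=\frac{\kappa\,\pi(\{y_1\})}{\pi(\{y_0\})+\kappa\,\pi(\{y_1\})},
\]
where $\kappa(t,x)$ lies in the smallest interval that contains $1$ and the eigenvalues of the matrix $A(t,x,y_1)^{-1}A(t,x,y_0)$. Conversely, every relaxed control of this form is realized by a limit point.
\end{enumerate}
\end{coro}

\begin{proof}
Assumption \ref{ass:line} holds in both cases. In (a), $\pi^e$ is proportional to $\theta^{-1}\pi$ for every unit vector $e$. In (b), $\pi^e$ corresponds to the Rayleigh quotient $\kappa=e^\tran A(y_0)e/e^\tran A(y_1)e$ if $|e|=1$, and to $\kappa=1$ if $e=0$. So the stated measures form the set $\operatorname{conv}\{\pi^e:e\in S\}$. The affine map $q\mapsto q(A)$ is injective unless $A(y_0)=A(y_1)$, and in that case $q=\pi$. Theorem \ref{thm:range} now gives both claims.
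\end{proof}

For the fair coin between the volatilities $1$ and $3$, we get $\kappa\in[\frac19,1]$. This is the example from the introduction.

\begin{rema}[Entropy-regularized values]
Optimization does not commute with the grid-sampling limit. Let $m=p=1$, $x_0=0$, $Y=[1,3]$, $b=0$ and $a=y$. For $\beta>0$, consider the cost
\[
\bE\Big[X_T^2-\beta\int_0^T\operatorname{Ent}(\pi_{t,X_t})\od t\Big],
\]
where $\operatorname{Ent}$ is the differential entropy. Note that $\bE X_T^2=\bE\int y^2\,\od\Gamma$. For the exploratory SDE, and for the grid-sampling limit SDE, the cost is minimized by the constant control $\pi^*(\od y)\propto\exp(-y^2/\beta)\od y$. We apply Theorem \ref{thm:rotation} to $\pi^*$ with $\nu=\delta_1$ and a constant sequence of partitions. It follows that, on \emph{every} grid, the infimum of the cost over randomized policies lies below the exploratory value by at least
\[
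T\Big(\pi^*(y^2)-\frac1{\pi^*(y^{-2})}\Big)>0.
\]
The quantile function of $\pi^*$ is Lipschitz, so the policies used here satisfy \cite[Assumption 3.1]{BT24b}. By Corollary \ref{cor}(a), executions of $\pi^*$ cannot gain more than this amount as $|\Pi|\to0$.
\end{rema}

\begin{rema}
Theorem \ref{thm:range} describes the limit points through their coefficients. For discontinuous $q$, we do not claim that only one law realizes $q$. With three or more actions, the theorem determines the possible values of $q(A)$, while \eqref{eq:qineq} is only shown to be necessary for $q$ itself. We leave open the exact range of $q$ in that case, the range of $q(A)$ without Assumption \ref{ass:line}, and the case of controlled jumps.
\end{rema}

\appendix

\section{A compensated compactness inequality}\label{app}

Let $\sP_n\in\cR(\Pi_n)$ converge to $\sP$, where $|\Pi_n|\to0$. We denote the underlying executions by $\bfh_n$, and expectation under $\sP$ by $\bE_\sP$.

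\begin{prop}\label{prop:cc}
Suppose that Assumption \ref{ass:line} holds. Then the occupation measure $\bE_\sP\int_0^T\delta_{(t,X_t)}\od t$ has a density $\rho\in L^2_{\mathrm{loc}}((0,T)\times\bR^m)$.

Let $t_*\in[0,T)$, and let $Z$ be a bounded continuous function of the restriction of $(X,\Gamma)$ to $[0,t_*]$. By disintegration, there is a kernel $Q^Z_{t,x}$ of signed measures on $Y$, with total variation at most $\|Z\|_\infty\rho(t,x)$, such that
\[
\bE_\sP\Big[Z\int_{(t_*,T]\times Y}f(t,X_t,y)\,\Gamma(\od t,\od y)\Big]=\int_{t_*}^T\int_{\bR^m}Q^Z_{t,x}(f)\,\od x\,\od t
\]
for all bounded Borel $f$. For almost every $(t,x)\in(t_*,T)\times\bR^m$, the inequality
\begin{equation}\label{eq:cc}
Q^Z_{t,x}(g)^2\le\pi_{t,x}\Big(\frac{g^2}{s(1-s)}\Big)\,Q^Z_{t,x}(s)\,Q^Z_{t,x}(1-s)
\end{equation}
holds for all coordinates $s$ at $(t,x)$ and all $g\in C(Y)$.
\end{prop}

The splitting into low and high frequencies below follows the proof of Tartar's quadratic theorem \cite{Ta79}. The resampling of the seed creates jumps in time, and we show that they contribute with a favorable sign. We also need an $L^2$ bound on the densities, which \eqref{eq:krylov} does not provide.

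\begin{proof}
Fix $(\bar t,\bar x)\in(t_*,T)\times\bR^m$ and a coordinate $s$ at this point, with matrices $E_0,E_1$ as in \eqref{eq:coord}. Put $\sigma:=s(1-s)$ and $\eta:=\min_Y\min(s,1-s)>0$, and let $0<\varepsilon\le\eta^2/2$. Choose an open ball $U$ around $(\bar t,\bar x)$, with closure in $(t_*,T)\times\bR^m$, such that
\[
\Delta(t,x,y):=A(t,x,y)-A(\bar t,\bar x,y)\quad\text{satisfies}\quad\|\Delta\|_{\mathrm F}\le\lambda\varepsilon\ \text{ on }U\times Y.
\]
We take $n$ so large that every closed grid interval meeting the time projection of $U$ lies in $(t_*,T)$. For such an interval $[t_{i-1},t_i]$, the variable $Z_n:=Z(X^n,\Gamma^n)$ is $\cG_{i-1}$-measurable. Using a regular conditional law, we define the signed measures
\[
\mu_{t,u}(\od x):=\bE\big[Z_n\mathbf 1_{\{X^n_t\in\od x\}}\,\big|\,\xi_i=u\big],\qquad t\in(t_{i-1},t_i].
\]
For a bounded Borel function $f(t,x,y)$ vanishing off $U\times Y$, let $f\mu$ denote the measure $f(t,x,\bfh_n(t,x,u))\mu_{t,u}(\od x)$. Its Fourier transform is
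\[
[f](t,u,k):=\int_{\bR^m}\exp(\im k\cdot x)\,(f\mu)(\od x).
\]
We normalize $\od k$ so that Plancherel's identity holds without a constant. All constants below are independent of $n$.

\step{An energy estimate.} Let $\varphi\in C_c^\infty(U)$ with $0\le\varphi\le1$. Set
\[
z_0:=[(1-s)\varphi],\qquad z_1:=[s\varphi],\qquad z:=z_0+z_1=[\varphi],\qquad \kappa_j:=k^\tran E_jk.
\]
Fix $k$. We apply It\^o's formula to $\varphi(t,X^n_t)\exp(\im k\cdot X^n_t)$, multiply by $Z_n$, and condition on $\xi_i$. Both $Z_n$ and $\xi_i$ are $\cF_{t_{i-1}}$-measurable, so the martingale term drops out. For almost every $u$, the function $z$ is thus Lipschitz on each grid interval, with
\begin{equation}\label{eq:ode}
\partial_tz=-\tfrac12(\kappa_0z_0+\kappa_1z_1)+r,\qquad r:=-\tfrac12k^\tran[\varphi\Delta]k+\im k\cdot[f_1]+[f_0].
\end{equation}
Here $f_1:=\varphi b+A\nabla\varphi$ and $f_0:=\partial_t\varphi+\cL^y\varphi$. Since $\kappa_0,\kappa_1\ge0$, it follows that
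\[
(\kappa_0+\kappa_1)\re(z_0\bar z_1)\le-\partial_t|z|^2+2|r||z|.
\]
The new seed is independent of the past, so at the grid points
\begin{equation}\label{eq:reset}
z(t_i+,u,k)=\int_0^1z(t_i,u',k)\od u'.
\end{equation}
As $z$ vanishes near $t=0$ and $t=T$, Jensen's inequality gives
\[
\sum_i\int_0^1\!\int_{t_{i-1}}^{t_i}\partial_t|z|^2\od t\,\od u=\sum_i\Big(\int_0^1|z(t_i,u,k)|^2\od u-\Big|\int_0^1z(t_i,u,k)\od u\Big|^2\Big)\ge0.
\]
Moreover, $\kappa_0+\kappa_1\ge\lambda|k|^2$ by \eqref{eq:coord}. For $|k|\ge R\ge1$, we conclude that
\begin{equation}\label{eq:high}
\iint\re(z_0\bar z_1)\od u\,\od t\le\iint|z|\Big(\frac1\lambda\|[\varphi\Delta]\|_{\mathrm F}+\frac2{\lambda R}\big(|[f_0]|+|[f_1]|\big)\Big)\od u\,\od t.
\end{equation}

\step{Square integrability.} In this step $t_*=0$ and $Z=1$, so the $\mu_{t,u}$ are probability measures. For a centered Gaussian density $\gamma$ on $\bR^m$, put
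\[
\|f\|_\gamma^2:=\iiint|(f\mu)*\gamma|^2\od x\,\od u\,\od t=\iiint|[f]|^2|\hat\gamma|^2\od k\,\od u\,\od t.
\]
By positivity, $|f|\le f'$ implies $\|f\|_\gamma\le\|f'\|_\gamma$, also for vector- or matrix-valued $f$. For the same reason,
\[
\iiint\re(z_0\bar z_1)|\hat\gamma|^2\od k\,\od u\,\od t=\iiint\big(((1-s)\varphi\mu)*\gamma\big)\big((s\varphi\mu)*\gamma\big)\od x\,\od u\,\od t\ge\eta^2\|\varphi\|_\gamma^2.
\]
On $\{|k|<R\}$, we bound the left-hand side using $|z_j|\le1$. On $\{|k|\ge R\}$, we use \eqref{eq:high} and the Cauchy--Schwarz inequality. If $\tilde\varphi\in C_c^\infty(U)$ is nonnegative and equals $1$ on the support of $\varphi$, this gives
\[
\eta^2\|\varphi\|_\gamma^2\le CR^m+\varepsilon\|\varphi\|_\gamma^2+CR^{-1}\|\varphi\|_{C^2}\|\tilde\varphi\|_\gamma^2.
\]
The middle term can be absorbed, since $\varepsilon\le\eta^2/2$.

Choose cutoffs $\varphi_j\in C_c^\infty(U;[0,1])$, $j\ge0$, such that $\varphi_0=1$ near $(\bar t,\bar x)$, $\varphi_{j+1}=1$ on the support of $\varphi_j$, and $\|\varphi_j\|_{C^2}\le C4^j$. The numbers $d_j:=\|\varphi_j\|_\gamma^2$ satisfy
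\[
d_j\le C_1\big(R^m+4^jR^{-1}d_{j+1}\big)\qquad\text{for all }R\ge1,
\]
where $C_1\ge1$ does not depend on $j$, $n$ or $\gamma$. With $R=2\cdot4^{m+j}C_1$, we get $d_j\le C_24^{jm}+(2\cdot4^m)^{-1}d_{j+1}$. Since $\sup_jd_j\le T\|\gamma\|_{L^2}^2<\infty$, iteration yields $d_0\le2C_2$.

We now let $\gamma$ tend to a point mass. By monotone convergence, $[\varphi_0]$ is bounded in $L^2$ uniformly in $n$. The point $(\bar t,\bar x)$ was arbitrary. Hence, on each compact subset of $(0,T)\times\bR^m$ and for large $n$, the measures $\mu_{t,u}$ have densities $\rho_n(t,x,u)$ which are bounded in $L^2(\od t\,\od x\,\od u)$. The occupation density under $\sP_n$ is $\int_0^1\rho_n\od u$, and the first assertion follows by weak compactness.

\step{Passage to the limit.} We return to general $t_*$ and $Z$, and write $Q=Q^Z$. The measures $|\mu_{t,u}|$ are at most $\|Z\|_\infty$ times those of the previous step. So the $\mu_{t,u}$ have signed densities, again called $\rho_n$, which are bounded in $L^2(U\times[0,1])$. For $g\in C(Y)$ and $\psi\in C_c(U)$,
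\[
\iiint\psi\,g(\bfh_n)\rho_n\,\od u\,\od x\,\od t=\bE\Big[Z_n\int_0^T\psi(t,X^n_t)g(\alpha^n_t)\od t\Big]\longrightarrow\iint\psi\,Q(g)\od x\,\od t.
\]
Therefore
\begin{equation}\label{eq:weak}
\int_0^1g(\bfh_n)\rho_n\od u\longrightarrow Q(g)\quad\text{weakly in }L^2(U).
\end{equation}
Let $\zeta_0$ and $\zeta_1$ be the spatial Fourier transforms of $\varphi Q(1-s)$ and $\varphi Q(s)$. By \eqref{eq:weak}, $\int_0^1z_j\od u\to\zeta_j$ weakly in $L^2(\od t\,\od k)$.

On $\{|k|<R\}$, the sum $z$ converges strongly to $\zeta_0+\zeta_1$ in $L^2(\od t\,\od u\,\od k)$. Indeed, $\partial_tz$ is bounded there by \eqref{eq:ode}, so \eqref{eq:reset} gives $z-\int_0^1z\,\od u=O(|\Pi_n|)$. In addition, $\int_0^1z\,\od u=\bE[Z_n\varphi(t,X^n_t)\exp(\im k\cdot X^n_t)]$ converges pointwise and boundedly. We write $\re(z_0\bar z_1)=\re(z\bar z_1)-|z_1|^2$. Jensen's inequality in $u$ and weak lower semicontinuity of the norm then show that
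\[
\limsup_{n\to\infty}\iiint_{|k|<R}\re(z_0\bar z_1)\od k\,\od u\,\od t\le\iint_{|k|<R}\re(\zeta_0\bar\zeta_1)\od k\,\od t.
\]
For the high frequencies, \eqref{eq:high}, Plancherel's identity and the $L^2$ bound give
\[
\iiint_{|k|\ge R}\re(z_0\bar z_1)\od k\,\od u\,\od t\le\varepsilon\iiint\varphi^2\rho_n^2\,\od u\,\od x\,\od t+\frac CR.
\]
The integral over all frequencies equals $\iiint\varphi^2\sigma(\bfh_n)\rho_n^2$. Adding the two estimates and letting $R\to\infty$, we arrive at
\begin{equation}\label{eq:quad}
\limsup_{n\to\infty}\iiint\varphi^2\big(\sigma(\bfh_n)-\varepsilon\big)\rho_n^2\,\od u\,\od x\,\od t\le\iint\varphi^2Q(s)Q(1-s)\od x\,\od t.
\end{equation}

\step{Use of the execution property.} We have $\sigma-\varepsilon\ge\eta^2/2$. For $g\in C(Y)$, completing the square gives
\[
\big(\sigma(\bfh_n)-\varepsilon\big)\rho_n^2\ge2g(\bfh_n)\rho_n-\frac{g(\bfh_n)^2}{\sigma(\bfh_n)-\varepsilon}.
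\]
Since $\bfh_n$ executes $\pi$, the last fraction has $u$-integral $\pi_{t,x}(g^2/(\sigma-\varepsilon))$. Combining this with \eqref{eq:weak} and \eqref{eq:quad}, we obtain
\begin{equation}\label{eq:tested}
\iint\varphi^2\Big[2Q(g)-\pi\Big(\frac{g^2}{\sigma-\varepsilon}\Big)-Q(s)Q(1-s)\Big]\od x\,\od t\le0.
\end{equation}

Almost every $(\bar t,\bar x)$ is an $L^2$-Lebesgue point of $\rho$ and of $Q(g)$ for all $g$ in a countable dense subset of $C(Y)$. Because $|Q(g)|\le\|Z\|_\infty\|g\|_\infty\rho$, it is then an $L^2$-Lebesgue point of $Q(g)$ for every $g\in C(Y)$. In particular, the exceptional set does not depend on $s$. At such a point, we apply \eqref{eq:tested} to shrinking rescalings of a fixed bump function, and then let $\varepsilon\to0$. This gives
\[
2Q(g)-\pi(g^2/\sigma)\le Q(s)Q(1-s)\qquad\text{at }(\bar t,\bar x).
\]
Replacing $g$ by $cg$ yields a quadratic inequality valid for all $c\in\bR$. Its discriminant condition is \eqref{eq:cc}.
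\end{proof}

\end{document}
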